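# Stick-breaking partitions from chain records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which i.i.d. stick-breaking laws are generated by chain records in a partially ordered probability space. If the factor has a continuous density which is positive at 1, the law of the partition determines the law of the sampled order. In particular, the Ewens partition with parameter $0<\theta\le1$ comes from exactly one order, in this sense. In the same sense, there is exactly one box-space of each dimension $1\le d<2$.

## 1 Introduction

By a *space* $(Z,\mu,\prec)$ we mean a standard Borel probability space with a Borel strict partial order. A subset of positive measure is again a space, with the conditional measure. The lower and upper sections at $v$, and their measures, are denoted by
$$L_v=\{u:u\prec v\},\quad U_v=\{u:u\succ v\},\quad h(v)=\mu(L_v),\quad h^*(v)=\mu(U_v).$$
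An independent sample $V_1,V_2,\ldots$ from $\mu$ induces a random order on $\mathbb N$. As in the theory of poset limits [9], two spaces are *equivalent* if these random orders have the same law. Quantities such as $h(V_i)$, $h^*(V_i)$ and $\mu(L_{V_i}\setminus L_{V_j})$ are limiting frequencies in the sampled order, so equivalence preserves their joint law with that order.

The *chain records* are $R_1=V_1$ and, recursively, the first sample point $R_{k+1}$ after $R_k$ which lies below $R_k$. Gnedin [5] associated with them the partition $\Pi$ of $\mathbb N$ with blocks
$$B_k=\{j:V_j\in L_{R_{k-1}}\setminus L_{R_k}\},\qquad L_{R_0}:=Z.$$
This partition is partially exchangeable in the sense of Pitman [11]. Its frequencies are $H_{k-1}-H_k$, where $H_k=h(R_k)$ and $H_0=1$, and the laws of $\Pi$ and $(H_k)$ determine each other.

**Definition 1.** Let $W$ be a random variable with values in $]0,1]$. A space has *factor* $W$ if the ratios $H_k/H_{k-1}$ are independent copies of $W$. A space is *regenerative* if, for almost every $v$, the section $L_v$ has positive measure and is equivalent to the whole space.

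Conditioning on $R_1$ shows that a regenerative space has factor $h(V_1)$. These spaces were introduced in [5], with isomorphism in place of equivalence, as a setting for a central limit theorem on the number of blocks. Our examples are regenerative in that stricter sense, while our uniqueness results need only Definition 1.

Earlier work starts from a space and studies its records: Gnedin [6] treated the cube, Hwang and Tsai [8] the simplex, and [7] returns to general ordered spaces. In this note we ask the inverse question. *Which factors occur, and when does the partition determine the order?*

The nearest result known to us concerns the first record alone. Janson [10] showed that every law stochastically smaller than the uniform is the law of $h(V_1)$ for a unique semiorder limit. There is also a discrete analogue in Stanley's upper homogeneous posets. Gao et al. [4] and Fu, Peng and Zhang [3] realised large classes of rank-generating functions for these posets, and a general criterion is posed as a problem in [3].

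For factors we give a complete criterion (Proposition 2). We then show that a factor whose density is continuous on $]0,1]$ and positive at 1 belongs to at most one space up to equivalence, with no regeneration assumed (Proposition 4). This covers the Ewens partitions. Among regenerative spaces, uniqueness extends to locally Lipschitz densities which are not $O(1-w)$ as $w\uparrow1$ (Proposition 5). The beta laws show that this threshold is sharp.

The same method applies to the box-spaces of Bollobás and Brightwell [1], in which all order intervals of positive measure are alike. Their dimension need not be an integer [2]. We prove that, up to equivalence, the only box-space of a given dimension $1\le d<2$ is an explicit order of random intervals, and that uniqueness fails for every finite $d\ge2$ (Proposition 8).

## 2 Levels

Suppose $Z$ has factor $W$. Call $\ell(v)=-\log h(v)$ the *level* of $v$, and put
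$$M(dv)=\frac{\mu(dv)}{h(v)},\qquad \nu(dt)=e^t\,\mathbb P(-\log W\in dt).$$
Adjoin a greatest element $\top$, with $L_\top=Z$ and $\ell(\top)=0$. The *steps* of a chain $\top=v_0\succ v_1\succ\cdots$ are the differences $t_i=\ell(v_i)-\ell(v_{i-1})$.

On the set of chains, $(R_1,\ldots,R_n)$ has density $h(v_n)=e^{-(t_1+\cdots+t_n)}$ with respect to $M^{\otimes n}$. Hence, for $\varphi\ge0$,
$$\int_{v_1\succ\cdots\succ v_n}\varphi(t_1,\ldots,t_n)\,dM^{\otimes n}=\int\varphi\,d\nu^{\otimes n}.\tag{1}$$

Call $v$ *regular* if $h(v)>0$ and $L_v$ has factor $W$. Thus $\top$ is regular, and so is almost every point of a regenerative space. By transitivity, passing from $Z$ to $L_v$ leaves the lower sections and $M$ unchanged and subtracts $\ell(v)$ from the levels. So for regular $v$,
$$M\{u\prec v:\ell(u)\in A\}=\nu(A-\ell(v)).\tag{2}$$

We compare sections by the pseudometric $\Delta(u,v)=\mu(L_u\triangle L_v)$. If $L_u\subset L_v$ up to a null set, then
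$$\Delta(u,v)=h(v)-h(u)\le\ell(u)-\ell(v).\tag{3}$$

## 3 The admissible factors

A lower section must fit inside the whole space, level by level. Apart from an atom at 1, this is the only obstruction.

**Proposition 2.** *The following are equivalent:*

(i) *$W$ is the factor of some space;*

(ii) *$W$ is the factor of a regenerative space;*

(iii) *$\mathbb P(W=1)=0$, and $\mathbb P(W\in B)\ge w\,\mathbb P(wW\in B)$ for all Borel $B$ and all $w>0$ in the support of $W$.*

*If the support of $W$ contains 1, these conditions hold if and only if $W$ has a nonincreasing density.*

*Proof.* Let $S$ be the support of $\nu$. Condition (iii) says that $\nu\{0\}=0$ and
$$\nu(\,\cdot-s)\le\nu\qquad\text{for all }s\in S.\tag{4}$$

Assume (i). If $\{h=1\}$ had positive measure, almost every pair of its points would satisfy both $u\prec v$ and $v\prec u$. So $\nu\{0\}=0$. Next, take $n=2$ in (1) and drop the constraint $v_1\succ v_2$. For continuous, compactly supported $\varphi\ge0$ and bounded $A$ this gives
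$$\int_A\nu(ds)\int\varphi(s+t)\,\nu(dt)\le\nu(A)\int\varphi\,d\nu .$$
Thus $\int\varphi(s+t)\,\nu(dt)\le\int\varphi\,d\nu$ for $\nu$-almost all $s$, and by continuity for all $s\in S$. This is (4).

Assume (iii). Let $Z_W=(S\setminus\{0\})\times\,]0,1[$ with the measure $\mu=e^{-t}\nu(dt)\,dy$. Write $N_j(t)=\nu[t-1/j,t+1/j]$ and define, for $t\in S$,
$$D(s,t)=\liminf_{j\to\infty}\frac{N_j(t-s)}{N_j(t)}.$$
Declare $(t,y)\prec(s,x)$ when $t>s$ and $y<D(s,t)$. The mark $x$ of the upper point is forgotten, much as the first letter is in the head-changing monoids of [3].

If $(t,y)\prec(s',x')\prec(s,x)$, then $D(s,s')>0$, so $s'-s\in S$. By (4), $N_j(t-s')\le N_j(t-s)$, whence $D(s',t)\le D(s,t)$. The relation is therefore transitive.

Fix $(s,x)\in Z_W$. By (4) and the differentiation theorem for Radon measures, for $\nu$-almost all $t$ the lower limit $D(s,t)\le1$ is a true limit and equals the density of $\nu(\,\cdot-s)$ with respect to $\nu$. Discard the null part of $L_{(s,x)}$ on which the limit fails to exist. The map
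$$(t,y)\mapsto\big(t-s,\ y/D(s,t)\big)$$
takes the rest bijectively onto a subset of $Z_W$ of full measure, and sends $\mu$ to $e^{-s}\mu$. It preserves the order in both directions, because $D(t',t)=D(t'-s,t-s)\,D(s,t)$ for the remaining $t$. So $Z_W$ is regenerative and $h(s,x)=e^{-s}$. This proves (ii), which implies (i).

Finally, (4) makes $S$ closed under addition. If $0\in S$ and $\nu\{0\}=0$, then $S$ has arbitrarily small positive elements, so $S=[0,\infty[$. Now (4) says that $t\mapsto\nu(]-\infty,t])$ is convex, that is, $\nu$ has a nondecreasing density $m$. The density $f$ of $W$ is related to it by $m(t)=f(e^{-t})$. The converse is immediate. ∎

## 4 Nested spaces

We speak of the *monotone case* when $W$ has a nonincreasing density and its support contains 1. Then $m$ is positive and nondecreasing on $]0,\infty[$, and we set $m=0$ elsewhere. The function
$$F(t)=\mu\{\ell\le t\}=\int_0^te^{-r}m(r)\,dr$$
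is a homeomorphism of $[0,\infty]$ onto $[0,1]$.

Call a space *nested* if, for almost every pair $u,v$, one of the sets $L_u\setminus L_v$ and $L_v\setminus L_u$ is null. This property is preserved by equivalence. In the monotone case $Z_W$ is nested, since $D(s,t)$ is nonincreasing in $s$. Nested spaces are interval orders, and the first step below is a form of the representation in [10].

**Proposition 3.** *In the monotone case, every nested space with factor $W$ is equivalent to $Z_W$.*

*Proof.* For almost all triples $u,v,v'$, the relations $u\prec v$ and $\ell(v')<\ell(v)$ imply $u\prec v'$. Put $\sigma=F^{-1}(h^*)$. Then for almost every $u$,
$$U_u=\{\ell<\sigma(u)\}\quad\text{up to a null set.}\tag{5}$$
Inserting this in (1) with $n=2$ gives
$$\mu\{\sigma>s,\ \ell<t\}=\int_s^te^{-r}m(r-s)\,dr=e^{-s}F(t-s),\qquad 0\le s<t\le\infty,\tag{6}$$
first for almost all $s$, and then for all $s$ by right continuity. So $W$ determines the joint law of $(\ell,\sigma)$. By (5), this determines the law of the sampled order. ∎

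We shall establish nestedness by verifying the following property.

> **(N)** There is a set $Z'$ of full measure such that, for all $T,\varepsilon>0$, some chain $(w_k)$ satisfies $\inf_k\Delta(u,w_k)\le\varepsilon$ for every $u\in Z'$ with $\ell(u)\le T$.

Indeed, the sections along a chain are nested. So (N) implies that, for $u,v\in Z'$ of finite level, one of $\mu(L_u\setminus L_v)$ and $\mu(L_v\setminus L_u)$ is at most $2\varepsilon$, for every $\varepsilon>0$.

## 5 Recovering the order

The factor describes lower sections only on average over the points of a given level. When $m(0+)>0$, a second moment argument turns this into information about individual sections.

**Proposition 4.** *Suppose $W$ has a density $f$ which is continuous on $]0,1]$, with $f(1)>0$. Then every space with factor $W$, regenerative or not, is equivalent to $Z_W$.*

*Proof.* If there is such a space, we are in the monotone case by Proposition 2. Write $\theta=f(1)=m(0+)$. For $0<\varepsilon\le1$ put
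$$Q_\varepsilon(v)=\{u\prec v:\ell(u)\le\ell(v)+\varepsilon\},\qquad q_\varepsilon(v)=\frac{M(Q_\varepsilon(v))}{\varepsilon},\qquad\theta_\varepsilon=\frac{\nu[0,\varepsilon]}{\varepsilon}.$$

*Step 1: $q_{1/j}\to\theta$ weakly in $L^2(Z_T,M)$, where $Z_T=\{\ell\le T\}$.* On $Z_T$ we have $q_\varepsilon\le m(T+1)$. Formula (1) with $n=2$ and $n=3$ gives
$$\int_{Z_T}q_\varepsilon\,dM=\theta_\varepsilon M(Z_T),\qquad\int_{Z_T}\frac{M(dv)}{\delta}\int_{Q_\delta(v)}q_\varepsilon\,dM=\theta_\delta\theta_\varepsilon M(Z_T).$$
Let $v\in Z_T$ and $u\in Q_\delta(v)$. The set $Q_\varepsilon(v)\setminus Q_\varepsilon(u)$ lies in $(L_v\setminus L_u)\cap Z_{T+1}$, so its $M$-measure is at most $e^{T+1}\delta$ by (3). The levels of $Q_\varepsilon(u)\setminus Q_\varepsilon(v)$ lie in an interval of length $\delta$, so its $M$-measure is at most $m(T+2)\delta$. Hence $q_\varepsilon(u)=q_\varepsilon(v)+O(\delta/\varepsilon)$ uniformly, and
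$$\int_{Z_T}q_\delta q_\varepsilon\,dM=\theta_\delta\theta_\varepsilon M(Z_T)+O(\delta/\varepsilon).$$
Let $q$ be the weak limit of a subsequence of $(q_{1/j})$. Sending first $\delta$ and then $\varepsilon$ to zero along this subsequence gives $\int q^2\,dM=\theta^2M(Z_T)$. Also $\int q\,dM=\theta M(Z_T)$, so $q=\theta$, as claimed. By the reverse Fatou lemma,
$$\limsup_{j\to\infty}q_{1/j}(u)\ge\theta\quad\text{for almost every }u.\tag{7}$$

*Step 2: points of small level are regular.* Choose $t_0>0$ with $m(t_0)<2\theta$. Let $\mu_t$ be the conditional law of $\mu$ given $\ell=t$, and consider the measure $\int_0^{t_0}(\mu_t\otimes\mu_t)\,m(t)\,dt$ on pairs $(u,v)$. Both its marginals equal $M$ on $Z_{t_0}$. Therefore $q_{1/j}(u)+q_{1/j}(v)$ converges weakly to $2\theta$, and its upper limit is at least $2\theta$ almost everywhere.

For such a pair at level $t<t_0$, both $Q_{1/j}(u)$ and $Q_{1/j}(v)$ lie in $\{t\le\ell\le t+1/j\}$. This set has $M$-measure at most $m(t_0)/j$ for large $j$. So the two sets intersect for infinitely many $j$, and $\Delta(u,v)=0$ by (3).

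Thus, on the event $\ell(R_1)<t_0$, the level of $R_1$ determines $L_{R_1}$ up to a null set. The law of the later ratios $H_k/H_{k-1}$ given $R_1$ then equals their law given $H_1$, which is that of independent copies of $W$. Hence almost every point of level below $t_0$ is regular.

The same conclusion holds inside any regular section, with the same $t_0$. So for every $s<t_0/2$ there is an infinite chain $\top=w_0\succ w_1\succ\cdots$ of regular points with steps in $[s,2s]$.

*Step 3: property (N).* Given $T$, take $s$ so small that $m$ varies by at most $\theta/2$ on subintervals of $]0,T+1]$ of length $2s$. Let $u\in Z_T$ satisfy (7). We show by induction that $L_u\subset L_{w_k}$ up to a null set whenever $\ell(w_k)\le\ell(u)$.

The case $k=0$ is trivial. Suppose the inclusion holds for $k$, and $\ell(w_{k+1})\le\ell(u)$. By (2),
$$M\big(Q_\varepsilon(u)\setminus L_{w_{k+1}}\big)\le\int_{\ell(u)}^{\ell(u)+\varepsilon}\big[m(r-\ell(w_k))-m(r-\ell(w_{k+1}))\big]\,dr\le\frac{\theta\varepsilon}2 .$$
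By (7), for arbitrarily small $\varepsilon$ some $z\in Q_\varepsilon(u)$ lies below $w_{k+1}$. Then $\mu(L_u\setminus L_{w_{k+1}})\le\Delta(u,z)\le\varepsilon$, which completes the induction.

For the last $k$ with $\ell(w_k)\le\ell(u)$ we obtain $\Delta(u,w_k)\le2s$. So (N) holds, and Proposition 3 applies. ∎

In a regenerative space, (2) is available at almost every point. In the monotone case it yields a pigeonhole principle.

> **(P)** Let $u,v,w$ be regular, with $u,v\prec w$. Suppose that
> $$m(r-\ell(u))>m(r-\ell(w))-m(r-\ell(v))$$
> for all $r$ in a bounded interval $A$ of positive length. Then there is a regular $z\prec u,v$ with $\ell(z)\in A$.

Indeed, the parts of $L_u$ and $L_v$ with levels in $A$ have a larger total $M$-measure than the corresponding part of $L_w$. Hence they overlap in a set of positive measure.

**Proposition 5.** *Suppose $W$ has a density $f$ which is locally Lipschitz on $]0,1[$ and satisfies $\limsup_{w\uparrow1}f(w)/(1-w)=\infty$. Then every regenerative space with factor $W$ is equivalent to $Z_W$.*

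*Proof.* Again we are in the monotone case, and $\limsup_{t\downarrow0}m(t)/t=\infty$. Fix $T>0$ and $0<\delta<1/4$. Let $C$ be a Lipschitz constant for $m$ on $[\delta,T+1]$, and choose $0<s<\delta$ with $m(\delta s)>2Cs$. By (2) there is an infinite chain $\top=w_0\succ w_1\succ\cdots$ of regular points with steps in $[s,2s]$.

Let $u$ be regular with $\ell(u)\le T$. Starting from $z_0=u$, we construct regular points $z_k\prec w_k$. Write $\gamma_k=\ell(z_k)-\ell(w_k)\ge0$. If $3\delta\le\gamma_k\le T$, then for $r\in A=\ell(z_k)+[\delta s,2\delta s]$,
$$m(r-\ell(w_k))-m(r-\ell(w_{k+1}))\le2Cs<m(r-\ell(z_k)).$$
By (P) there is a regular $z_{k+1}\prec z_k,w_{k+1}$ with level in $A$, and then $\gamma_{k+1}\le\gamma_k-s/2$.

So we reach $\gamma_k<3\delta$ for some $k\le2T/s$. By (3),
$$\Delta(u,w_k)\le\Delta(u,z_k)+\Delta(z_k,w_k)\le2\delta sk+3\delta\le(4T+3)\delta .$$
Since $\delta$ was arbitrary, (N) holds, and Proposition 3 applies. ∎

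## 6 Box-spaces

Adjoin also a least element $\bot$, and let $I(u,v)=\{z\in Z:u\prec z\prec v\}$ for $u,v\in Z\cup\{\bot,\top\}$. We call $Z$ a *box-space* if every $I(u,v)$ of positive measure is equivalent to $Z$. Following the account of [1] in [2], its *dimension* $d\in[1,\infty]$ is given by
$$2^{-d}=\sup_{v\in Z}\min\big(h(v),h^*(v)\big).$$

Let $J_1$ be $]0,1[$ with its usual order and measure. For $d>1$, let $J_d$ consist of the intervals $[x,y]\subset\,]0,1[$, $x<y$, with density $d(d-1)(y-x)^{d-2}$ and the order
$$[x,y]\prec[x',y']\iff y<x'.$$
By affine rescaling, $J_d$ is a nested box-space with $h=x^d$ and $h^*=(1-y)^d$. Its dimension is $d$, and
$$F(t)=(1-e^{-t/d})^d.\tag{8}$$
We claim no novelty for these examples. Our aim is to show that there are no others below dimension two. Proposition 5 does not apply directly, because $m$ is not known to be even continuous.

Write $p_n=\mathbb P(V_1\succ\cdots\succ V_n)$. For any $c\in Z$ and $\alpha=\min(h(c),h^*(c))$, joining a chain in $U_c$ to a chain in $L_c$ gives
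$$p_{2n}\ge\alpha^{2n}p_n^2.\tag{9}$$
In finite dimension we fix $c$ with $\alpha>0$.

**Proposition 6.** *A box-space of finite dimension and its order dual are regenerative, with the same factor $W$. The moments $g_n=\mathbb EW^n$ satisfy*
$$\rho_n:=g_n/g_{n-1}\ge\alpha^{4/n}.\tag{10}$$
*In particular $g_n^{1/n}\to1$, and we are in the monotone case.*

*Proof.* By (9), all $p_n$ are positive. Taking alternate points of a typical $(2n-1)$-chain in $U_c$, we find $c\prec w_1\prec\cdots\prec w_n$ with every $I(w_i,w_{i+1})$ of positive measure. The sets $\{v\prec w_i:\mu(I(v,w_i))=0\}$ are then disjoint. By equivalence they have measures $h(w_i)\,\mu\{h^*=0\}\ge\alpha\,\mu\{h^*=0\}$. Since $n$ is arbitrary, $h^*>0$ almost everywhere, and dually $h>0$ almost everywhere. So $Z$ and its dual are regenerative.

Conditioning on $V_1$ gives $p_{n+1}=g_np_n$. The dual has the same $p_n$, hence the same factor. By the Cauchy–Schwarz inequality, $\rho_n$ is nondecreasing. The ratio
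$$p_{2n}/p_n^2=\prod_{j=0}^{n-1}g_{j+n}/g_j$$
is a product of $n^2$ terms $\rho_i$ with $i\le2n-1$. So (9) gives $\rho_{2n}\ge\rho_{2n-1}\ge\alpha^{2/n}$, which implies (10). Finally, $g_n^{1/n}\to1$ puts 1 in the support of $W$, and Proposition 2 applies. ∎

The missing regularity of $m$ is replaced by the fact that every section can be approached from the top in small steps.

**Proposition 7.** *In a box-space of finite dimension, let $h(v)>0$ and $s>0$. There is a chain $\top=x_0\succ\cdots\succ x_k$ with all steps at most $s$ and $\Delta(x_k,v)\le s$.*

*Proof.* We first prove the following claim. *For every $\beta>0$ there is $\delta>0$ such that, for every $\varepsilon>0$, some chain from $\top$ with steps at most $\varepsilon$ ends at a point where $h\ge\delta$ and $h^*>1-\beta$.*

Let $n=Nj$ and $k=n-j$, with $N\ge2$, and condition the sample on $V_1\succ\cdots\succ V_n$. Put $V_0=\top$. By (1), the ratios $h(V_i)/h(V_{i-1})$ are now independent, with laws $w^{n-i}\,\mathbb P(W\in dw)/g_{n-i}$. This fact, its dual and (10) give
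$$\mathbb E\frac1{h(V_k)}=\prod_{i=j}^{n-1}\rho_i^{-1}\le\alpha^{-4N},\qquad\mathbb E\,h^*(V_k)=\prod_{i=n-j}^{n}\rho_i\ge\alpha^{8/(N-1)}.$$
Choose $N$ with $1-\alpha^{8/(N-1)}\le\beta/4$, and put $\delta=\alpha^{4N}/4$. By Markov's inequality, each of the events $h(V_k)<\delta$ and $h^*(V_k)\le1-\beta$ has probability at most $1/4$. The probability that one of the first $k$ steps exceeds $\varepsilon$ is at most $\sum_{i\ge j}e^{-i\varepsilon}/g_i$, which tends to zero as $j\to\infty$. The claim follows.

Now choose $u\prec v$ with $\ell(u)\le\ell(v)+s$ and $\beta:=\mu(I(u,v))>0$. This is possible by (2), and because almost all upper sections within $L_v$ have positive measure. The space $U_u$ is a box-space. Its dimension is finite, since by equivalence almost all its lower and upper sections have positive measure.

Apply the claim in $U_u$. We obtain $\delta'>0$ such that, for every $\varepsilon>0$, there is a chain $\top=x_0\succ\cdots\succ x_k\succ u$ with
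$$\mu(I(u,x_i))\ge\delta',\qquad\mu\big(I(u,x_i)\setminus L_{x_{i+1}}\big)\le\varepsilon,\qquad\mu(U_u\setminus U_{x_k})<\beta .$$
By the last inequality, some point of $I(u,v)$ lies above $x_k$. So $u\prec x_k\prec v$, and $\Delta(x_k,v)\le s$.

It remains to bound the steps as measured in $Z$. Put $\eta=\min(\delta',s\,h(u))$ and take $\varepsilon<h(u)\,\mathbb P(W>1-\eta)$. The set
$$Y=\{y\prec x_i:h(y)>(1-\eta)h(x_i)\}$$
has measure greater than $\varepsilon$. For $y\in Y$ we have $\mu(L_{x_i}\setminus L_y)<\delta'$, so $L_y$ meets $I(u,x_i)$ and $y\succ u$. Thus $Y\subset I(u,x_i)$, and therefore some $y\in Y$ lies below $x_{i+1}$. This gives $h(x_i)-h(x_{i+1})<\eta$, so the step is at most $\eta/h(u)\le s$. ∎

**Proposition 8.** *Every box-space of dimension $d<2$ is equivalent to $J_d$. For every finite $d\ge2$ there are inequivalent box-spaces of dimension $d$.*

*Proof.* Let $d<2$, so that we may take $\alpha>1/4$.

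*Step 1: the space is nested.* By (9), $p_n^{1/n}\ge\alpha^k$ for $n=2^k$. If $m(t)=O(t)$ at zero, then $g_n=O(n^{-2})$, and hence $p_n^{1/n}=O(n^{-2})=O(4^{-k})$. This is impossible, so $\limsup_{t\downarrow0}m(t)/t=\infty$.

Being monotone, $m$ has a finite derivative at arbitrarily small points $a>0$. Fix such an $a$, and choose $0<s<a/3$ with
$$m(s)>m(a+5s)-m(a-3s).\tag{11}$$
Consider two infinite chains from $\top$ with steps at most $s$ and levels tending to infinity. Their points are regular, since they have $h>0$. Extract subchains $(x_k)$ and $(y_k)$ with $x_0=y_0=\top$ and
$$\ell(x_k),\ \ell(y_k)\in4ks+[0,s].$$

We construct regular points $z_k\prec x_k,y_k$ with $\ell(z_k)\in a+4ks+[0,s]$. The point $z_0$ exists because $m>0$. Given $z_k$, apply (P) twice:

- with $(u,v,w)=(z_k,x_{k+1},x_k)$ and $A=a+4ks+[2s,3s]$, to obtain a point $z'$;
- with $(u,v,w)=(z',y_{k+1},y_k)$ and $A=a+4ks+[4s,5s]$, to obtain $z_{k+1}$.

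In both applications $r-\ell(u)\ge s$, $r-\ell(v)\ge a-3s$ and $r-\ell(w)\le a+5s$ on $A$, so (11) supplies the hypothesis. By (3), $\Delta(x_k,y_k)\le2(a+s)$ for all $k$.

Keep the first chain fixed, and let $v$ be any point with $h(v)>0$. As the second chain take the one from Proposition 7, prolonged by steps in $[s/2,s]$. Then $\Delta(v,y_k)\le5s$ for some $k$, so $\Delta(v,x_k)\le2a+7s<5a$. This proves (N).

*Step 2: the factor.* Now (5) and (6) hold. In particular $h^*=F(\sigma)$, and $\sigma$ is standard exponential. For almost every $t>0$ there is thus a point $u$ with $U_u=\{\ell<t\}$ up to a null set. Within $U_u$, upper sections have conditional measure $F(\sigma)/F(t)$, and this variable must have the same law as $h^*$ has in $Z$.

Compare the probabilities of exceeding $F(s)/F(t)$, using (6). With $\psi=F^{-1}$ we get
$$\psi\big(F(s)/F(t)\big)=s+\log F(t)-\log F(t-s),\qquad0<s<t .$$
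By continuity this holds for all $t$. Divide by $s=\psi(F(s))$ and let $s\downarrow0$:
$$\lim_{x\downarrow0}\frac{\psi(x/F(t))}{\psi(x)}=1+\frac{e^{-t}m(t-)}{F(t)}.$$
So $\chi(\lambda)=\lim_{x\downarrow0}\psi(\lambda x)/\psi(x)$ exists, is finite and exceeds 1 for every $\lambda>1$. It is multiplicative, hence increasing, and so $\chi(\lambda)=\lambda^{1/d'}$ for some $d'>0$.

It follows that $F'=F^{1-1/d'}-F$ almost everywhere. The function $G=F^{1/d'}$ is locally absolutely continuous on $]0,\infty[$, and it solves $d'G'=1-G$ with $G(0+)=0$. Hence $F$ is given by (8) with $d'$ in place of $d$. As $m$ is bounded near zero, $d'\ge1$. By Proposition 3, $Z$ is equivalent to $J_{d'}$.

*Step 3: $d'=d$.* The essential supremum of $\min(h,h^*)$ is $2^{-d'}$, so $d\le d'$. On the other hand, the moments of the factor of $J_{d'}$ give $p_n=\Gamma(d'+1)^n/\Gamma(d'n+1)$. By Stirling's formula, (9) then forces $\alpha\le2^{-d'}$ for every choice of $c$. So $d\ge d'$.

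Finally, let $d\ge2$, and order $J_1\times J_{d-1}$ by requiring both coordinates to be smaller. Its intervals are products of intervals, so it is a box-space. Its dimension is $d$, because $hh^*\le4^{-d}$ and both $h$ and $h^*$ can be made close to $2^{-d}$. It is not nested, hence not equivalent to $J_d$. ∎

## 7 Example: beta factors

The Ewens partition with parameter $\theta>0$ corresponds to the factor with density $\theta w^{\theta-1}$ [11]. By Propositions 2 and 4, it arises from chain records exactly when $\theta\le1$, and then from a unique space up to equivalence. For $\theta=1$ this is the linear order. For $\theta<1$, take independent coordinates on $]0,1[^2$ with distribution functions $x^\theta$ and $y^{1-\theta}$, and put
$$(x,y)\prec(x',y')\iff\max(x,y)<x'.$$
The lower section at $(x',y')$ is the square $]0,x'[^2$, a rescaled copy of the space with measure $x'$. So this space has the required factor.

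More generally, let $f(w)$ be proportional to $w^{a-1}(1-w)^{b-1}$, with $a,b>0$. By Proposition 2, this factor occurs if and only if $a\le1\le b$. By Proposition 5, the regenerative space is then unique if $b<2$.

For $b\ge2$ there is a second one. Here $m(t)$ is proportional to $e^{(1-a)t}(1-e^{-t})^\kappa$, with $\kappa=b-1\ge1$. The identity $1-e^{-s-t}=(1-e^{-t})+e^{-t}(1-e^{-s})$ gives
$$m(s+t)\ge m(t)+e^{-\kappa t}m(s).$$
Therefore $Z=\{(t,y):t>0,\ 0<y<m(t)\}$ is a subsemigroup of the affine group, with the product
$$(s,x)(t,y)=(s+t,\ e^{-\kappa t}x+y).$$
Equip $Z$ with the measure $e^{-t}\,dt\,dy$ and order it by left divisibility, as in [3, 4]: $u\prec v$ if $u\in vZ$. Left multiplication by $v=(s,x)$ is an order isomorphism onto $L_v$, and it multiplies the measure by $e^{-s}$. So $Z$ is regenerative with factor $W$.

For $x\ne x'$, the sections at $(s,x)$ and $(s,x')$ meet each level above $s$ in two different intervals of equal length. Both their differences thus have positive measure, and by continuity this persists for nearby pairs. Hence $Z$ is not nested, and it is not equivalent to $Z_W$.

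An admissible beta factor therefore determines its regenerative space if and only if $b<2$. We do not know whether regeneration can be dropped from the uniqueness statement when $1<b<2$.
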